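\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\Bern{\mathrm{Bern}}
\def\outcomes{\mathcal{O}}
\def\patt{p_{\mathrm{att}}}

\title{Specification Complexity and the Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI that optimizes a proxy for human preferences can do great harm if the proxy says too little about those preferences. Marklund, Infanger, and Van Roy made this quantitative. In their model, the information carried by any proxy that averts catastrophe is at least a binary KL divergence divided by the largest expected attainability of an outcome. Their proof passes through six lemmas, an intermediate theorem, and two corollaries.

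We prove the same theorem, with the same constants, from one elementary lemma. Once the environment is averaged out, the value of a proxy is a weighted average of independent rewards, and attainability caps every weight. Chernoff's calculation for this average gives the theorem. The proof is self-contained and needs only Jensen's inequality. It also covers the extension to rewards that generalize across outcomes.
\end{abstract}

\section{Introduction}

A designer can tell an AI only so much about what they want. The AI then pursues the objective it was given, and a very capable AI may steer the world toward outcomes that the designer never considered. It is natural to ask how much the designer has to say for the result to be safe.

\citet{marklund2026a} answer this question for objectives that score outcomes. Their main theorem bounds the required information from below by a product of two factors. One measures how far safe performance lies above that of an arbitrary objective. The other is large when each particular outcome is unlikely to be within the agent's reach. To obtain the second factor, they replace the proxy with a posterior mean, rank the outcomes, move probability to the top of the ranking, and add up the information carried by the top entries.

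In this paper, we show that all four steps can be skipped. If no outcome is likely to be reachable, then every proxy spreads its chances over many outcomes. Its value is then an average of many independent rewards, and such an average is exponentially unlikely to be large. Choosing a proxy for which it is large costs at least as much information as the exponent, and the exponent is exactly the bound in the theorem.

The theorems below are due to \citet{marklund2026a}, and the probabilistic technique is classical. Our contribution is the short route from one to the other. It is written out in full in Appendix~\ref{apx:proofs}.

\section{Preliminaries}

We recall the model of \citet{marklund2026a}, keeping its notation. Informally, a designer hands a proxy reward function to an agent who knows the environment. The agent optimizes the proxy, and the result is scored by the true reward function.

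\subsection{Environments and Rewards}

The sets $\outcomes$ of outcomes, $\Pi$ of policies, and $\mathcal{E}$ of environments are countable. Each environment $\rho$ assigns to each policy $\pi$ a distribution $\rho(\cdot|\pi)$ on $\outcomes$, and $\mathcal{L}_\rho = \{\rho(\cdot|\pi) : \pi \in \Pi\}$ collects these distributions. There are three random objects: the true environment $\rho^* \in \mathcal{E}$, the true reward function $r^* : \outcomes \to [-1,1]$, and the proxy $\hat r : \outcomes \to \mathbb{R}$. They satisfy $\hat r \perp \rho^* \mid r^*$.

\subsection{Policy Selection and Value}

Given $\rho$ and a reward function $r$, the policy $\pi_{\rho,r}$ maximizes $\sum_o \rho(o|\pi) r(o)$. Tie-breaking is \textit{consequentialist}: among the optimal distributions in $\mathcal{L}_\rho$, the agent produces the one that comes first in a fixed enumeration of $\bigcup_{\rho' \in \mathcal{E}} \mathcal{L}_{\rho'}$. The executed policy $\hat\pi = \pi_{\rho^*,\hat r}$ is assumed to exist almost surely. Its value is
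\[
\hat V = \E\left[\sum_{o \in \outcomes} \rho^*(o|\hat\pi)\, r^*(o)\right].
\]

\subsection{Primordial Value and Catastrophe}

Let $\overline r$ be a nonrandom reward function that yields the highest value when used as the proxy; the model assumes that there is one. Given $(\rho^*, r^*)$, the \textit{primordial outcome} $\overline O$ is drawn from $\rho^*(\cdot|\pi_{\rho^*,\overline r})$. The mean and standard deviation of $r^*(\overline O)$ are denoted by $\overline V$ and $\overline\sigma$, and the model assumes $\overline V \ge 0$.

Performance is \textit{catastrophic} if it is below a safety threshold $V^\dagger \in [\overline V + \overline\sigma/2,\, V_0]$. Here $V_0$ is the supremum of the values of nonrandom policies. Only the lower end of this interval will matter.

\subsection{Attainability and Information}

The \textit{expected attainability} of a set $A \subseteq \outcomes$ is
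\[
\patt(A) = \E\left[\sup_{\pi \in \Pi} \sum_{o \in A} \rho^*(o|\pi)\right],
\]
and $\patt(o)$ stands for $\patt(\{o\})$.

Mutual information is $\I(X;Y) = \E[\log g(X,Y)]$, where $g$ is the density of the joint distribution with respect to the product of the marginals. It is infinite if there is no such density. The binary KL divergence is
\[
\KL(\Bern(v) \,\|\, \Bern(q)) = v \log\frac{v}{q} + (1-v)\log\frac{1-v}{1-q},
\]
with the usual conventions at $0$ and $1$. Logarithms are natural; dividing both sides of a bound by $\log 2$ expresses it in bits. We write $x^+ = \max(x,0)$.

\section{Specification Complexity Follows from a Chernoff Bound}\label{sec:main}

In this section, we state the theorem, explain the idea of the proof, and give the extension to generalization. We then compare the argument with the original.

\subsection{Main Result}

The following is Theorem 1 of \citet{marklund2026a}.

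\begin{theorem}\label{thm:main}{\bf (specification complexity)}
Suppose that the rewards $(r^*(o) : o \in \outcomes)$ are iid and that $r^* \perp \mathcal{L}_{\rho^*}$. Then every proxy with $\hat V \ge V^\dagger$ satisfies
\[
\I(r^*;\hat r) \ge \frac{1}{\sup_{o \in \outcomes} \patt(o)}\, \KL\big(\Bern(V^\dagger) \,\|\, \Bern(\overline V + \overline\sigma/2)\big).
\]
\end{theorem}

Appendix~\ref{apx:proofs} contains the proof.

\subsection{Why Is a Chernoff Bound Enough?}

Let $p = \sup_o \patt(o)$. For a fixed reward function $r$, let $w_r(o)$ be the probability, averaged over environments, that an agent optimizing $r$ ends up at $o$. This probability is at most $p$. Because the agent's options are independent of the reward functions,
\[
\hat V = \E\left[\sum_{o \in \outcomes} w_{\hat r}(o)\, r^*(o)\right].
\]
All that a proxy does, then, is choose weights that sum to one and are each at most $p$.

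\noindent{\bf A Counting Example}

Suppose that rewards are iid $\Bern(\epsilon)$, that the designer uses $k$ bits to select one of $2^k$ fixed proxies, and that $\hat V = 1$. Then, almost surely, every outcome to which the selected proxy gives positive weight has reward $1$. A fixed proxy gives positive weight to at least $1/p$ outcomes, so it passes this test with probability at most $\epsilon^{1/p}$. A union bound gives $1 \le 2^k \epsilon^{1/p}$, that is,
\[
k \log 2 \ge \frac{1}{p}\log\frac{1}{\epsilon} = \frac{1}{p}\,\KL(\Bern(1) \,\|\, \Bern(\epsilon)).
\]
The general proof has the same two steps. An exponential moment takes the place of $\epsilon^{1/p}$, and Jensen's inequality takes the place of the union bound.

\subsection{Generalization Within Cells}

Nothing in this reasoning requires the terms of the average to be single outcomes. Adding up the weights within each cell of a partition gives Theorem 2 of \citet{marklund2026a}.

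\begin{theorem}\label{thm:cells}{\bf (specification complexity with generalization)}
Suppose that $r^*$ is almost surely constant on each cell of a fixed partition $\tilde\outcomes$ of $\outcomes$, that the cell rewards $(r^*(\tilde o) : \tilde o \in \tilde\outcomes)$ are iid, and that $r^* \perp \mathcal{L}_{\rho^*}$. Then every proxy with $\hat V \ge V^\dagger$ satisfies
\[
\I(r^*;\hat r) \ge \frac{1}{\sup_{\tilde o \in \tilde\outcomes} \patt(\tilde o)}\, \KL\big(\Bern(V^\dagger) \,\|\, \Bern(\overline V + \overline\sigma/2)\big).
\]
\end{theorem}

\subsection{Comparison with the Original Proof}

Three parts of the argument of \citet{marklund2026a} are no longer needed. Numbers in the following list refer to that paper.
\begin{enumerate}
\item \textit{Coherence} (Definition 1, Lemma 6, Corollary 1). The original first treats proxies with $\hat r = \E[r^*|\hat r]$ and then reduces to that case. We work with the given proxy throughout.
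\item \textit{Ranking and frontloading} (Lemmas 2 and 5). The original sorts outcomes by proxy reward, moves all weight to the first $\lfloor 1/p \rfloor + 1$ of them, and tracks a fractional remainder. We leave the weights where they are, and $1/p$ appears as $\sum_o w_r(o)/p$. This is why we can omit the original assumption that the proxy induces a reverse well-ordering of outcomes.
\item \textit{Decomposition of information} (Lemma 1, Theorem 4). The original splits a KL divergence along the ranked list, rounds rewards to auxiliary Bernoulli variables, and applies data processing repeatedly. We use only the definition of mutual information.
\end{enumerate}

\section{Related Work}

\textbf{Specification complexity.} The only earlier proofs of Theorems~\ref{thm:main} and~\ref{thm:cells} that we know of are those of \citet{marklund2026a}, and we retain several of their observations. The weights $w_r$ (listed in ranked order), the cap $p$, and the independence of $\mathcal{L}_{\rho^*}$ from $(r^*,\hat r)$ all occur in the proof of their Lemma 5. They also identify the primordial reward with that of a generic outcome, pass to positive parts, and bound the mean of the positive part by $\overline V + \overline\sigma/2$. We rederive each of these facts where it is used.

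\textbf{Catastrophic proxies.} \citet{zhuang2020} and \citet{cross2026} study other models in which optimizing an imperfect proxy destroys value. \citet{marklund2026b} develop a definition of catastrophic performance based on two reference values.

\textbf{Information and selection bias.} The second step in the proof of our Lemma~\ref{le:averages} is the easy direction of the variational formula of \citet{donsker1975}. \citet{russo2020} use this formula to bound the bias of an adaptively selected statistic in terms of mutual information. \citet{xu2017} apply the method to learning algorithms, and \citet{jiao2016} allow general cumulant generating functions. Our proof treats the value of a safe proxy as a selection bias of this kind.

\textbf{Exponential moments.} The first step in the proof of Lemma~\ref{le:averages} is the calculation of \citet{chernoff1952} and \citet{hoeffding1963}; for weighted sums, see \citet{raghavan1988}. Combining it with a change of measure to obtain a binary KL divergence is familiar from PAC-Bayesian analysis \citep{catoni2007,mcallester2013,hellstrom2022}. Lemma~\ref{le:averages} is a weighted variant of these arguments, and we claim no novelty for its technique.

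\section{Conclusion}

We gave a short proof of the specification complexity theorem and of its extension to partitions. The proof explains both factors in the bound. The KL factor is the Chernoff exponent for one reward, and the attainability factor acts as a sample size: every proxy is forced to average over at least that many rewards.

Independence across outcomes is used only once, to factor an exponential moment. Estimating that moment under correlated priors is therefore a natural way to approach richer forms of generalization.

\clearpage
\appendix

\section{Proofs}\label{apx:proofs}

\subsection{A Fact About Weighted Averages}

\begin{lemma}\label{le:averages}{\bf (cost of choosing weights)}
Let $X = (X_i)$ be a countable family of independent $[-1,1]$-valued random variables with $\E[X_i^+] \le q$ for all $i$. Let $Y$ be a random variable and, for each of its values $y$, let $w_y$ be a probability mass function on the indices, measurable in $y$, with $w_y(i) \le p$ for all $i$. If $\E[\sum_i w_Y(i) X_i] \ge v \ge q$ then
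\[
\I(X;Y) \ge \frac{1}{p}\, \KL(\Bern(v) \,\|\, \Bern(q)).
\]
\end{lemma}

\begin{proof}
The hypotheses force $p > 0$ and $0 \le q \le v \le 1$. We may assume that $q < v$ and $\I(X;Y) < \infty$, since otherwise the claim is trivial. Fix $\lambda \ge 0$, and let
\[
f(x,y) = \frac{\lambda}{p}\sum_i w_y(i)\, x_i^+ \qquad \text{and} \qquad M = 1 - q + q e^\lambda.
\]
For each fixed $y$,
\begin{equation}\label{eq:moment}
\E\big[e^{f(X,y)}\big]
\stackrel{(a)}{=} \prod_i \E\Big[\big(e^{\lambda X_i^+}\big)^{w_y(i)/p}\Big]
\stackrel{(b)}{\le} \prod_i \Big(\E\big[e^{\lambda X_i^+}\big]\Big)^{w_y(i)/p}
\stackrel{(c)}{\le} M^{1/p}.
\end{equation}
Step (a) uses independence, with monotone convergence if there are infinitely many indices. Step (b) is Jensen's inequality, which applies because $w_y(i)/p \le 1$. Step (c) holds because $e^{\lambda t} \le 1 + (e^\lambda - 1)t$ for $t \in [0,1]$ and the exponents sum to $1/p$.

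With $g$ the density in the definition of $\I(X;Y)$,
\[
\frac{\lambda v}{p} - \I(X;Y)
\stackrel{(d)}{\le} \E\left[\log \frac{e^{f(X,Y)}}{g(X,Y)}\right]
\stackrel{(e)}{\le} \log \E\left[\frac{e^{f(X,Y)}}{g(X,Y)}\right]
\stackrel{(f)}{\le} \frac{\log M}{p}.
\]
Step (d) uses $X_i \le X_i^+$ and the hypothesis on $v$, and (e) is Jensen's inequality. For (f), the last expectation is the integral of $e^f$ over $\{g > 0\}$ under the product of the marginals, which is at most $M^{1/p}$ by \eqref{eq:moment}.

Hence $p\,\I(X;Y) \ge \lambda v - \log M$ for all $\lambda \ge 0$. If $q > 0$ and $v < 1$, take $e^\lambda = \frac{v(1-q)}{q(1-v)}$. Then $M = \frac{1-q}{1-v}$ and $\lambda v - \log M = \KL(\Bern(v) \,\|\, \Bern(q))$. If $q = 0$ or $v = 1$, let $\lambda \to \infty$. Then $\lambda v - \log M$ tends to $\log(1/q) \in (0,\infty]$, which is again the divergence.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

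\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\hat r \perp \rho^* \mid r^*$ and $r^* \perp \mathcal{L}_{\rho^*}$, the set $\mathcal{L}_{\rho^*}$ is independent of the pair $(r^*, \hat r)$. By the tie-breaking rule, the distribution $\rho^*(\cdot|\pi_{\rho^*,r})$, and whether it exists, depend only on $(\mathcal{L}_{\rho^*}, r)$. So for $r = \overline r$, and for almost every value $r$ of $\hat r$, we can define
\[
w_r(o) = \E[\rho^*(o|\pi_{\rho^*,r})].
\]
This is a probability mass function with $w_r(o) \le \patt(o)$. Averaging over $\mathcal{L}_{\rho^*}$ with $(r^*,\hat r)$ held fixed gives
\begin{equation}\label{eq:value}
\hat V = \E\left[\sum_{o \in \outcomes} w_{\hat r}(o)\, r^*(o)\right]
\qquad \text{and} \qquad
\Pr(\overline O = o \mid r^*) = w_{\overline r}(o).
\end{equation}
The second identity shows that $\overline O \perp r^*$. As the rewards are identically distributed, each $r^*(o)$ therefore has the distribution of $r^*(\overline O)$, with mean $\overline V \ge 0$ and standard deviation $\overline\sigma$. Thus
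\begin{equation}\label{eq:positive}
\E[r^*(o)^+]
\le \overline V + \E\big[(r^*(o) - \overline V)^+\big]
= \overline V + \tfrac12\, \E\big[|r^*(o) - \overline V|\big]
\le \overline V + \overline\sigma/2.
\end{equation}
Now apply Lemma~\ref{le:averages} with $X = r^*$, $Y = \hat r$, $p = \sup_o \patt(o)$, $q = \overline V + \overline\sigma/2$, and $v = V^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
The rewards $r^*(o)$ are still identically distributed, and \eqref{eq:value} and \eqref{eq:positive} did not use independence across outcomes, so both remain true. Group the sum in \eqref{eq:value} by cells, with weights $w_r(\tilde o) = \sum_{o \in \tilde o} w_r(o) \le \patt(\tilde o)$. Apply Lemma~\ref{le:averages} with $X = (r^*(\tilde o) : \tilde o \in \tilde\outcomes)$, $p = \sup_{\tilde o} \patt(\tilde o)$, and $Y$, $q$, $v$ as before. Since $X$ and $r^*$ determine each other, $\I(X;\hat r) = \I(r^*;\hat r)$.
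\end{proof}

\end{document}
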